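\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\S{{\mathbb S}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\A{{\mathcal A}}
\def\Ex{{\mathcal E}}
\def\ep{\varepsilon}
\def\vt{\vartheta}
\def\one{{\bf 1}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\av}{av}

\begin{document}

\title{An Isoperimetric Inequality for High Excursions of Isotropic Gaussian Random Fields on Euclidean Spaces and Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a centered, unit-variance, isotropic Gaussian field $X$ on $\R^N$ or $\S^N$, and a geodesic ball $B$. We prove that there is a level $u_0$, depending only on $X$ and $B$, such that $\P\{\sup_D X\ge u\}\ge \P\{\sup_B X\ge u\}$ for all $u\ge u_0$ and all compact sets $D$ with the volume of $B$. Two cases are covered: (i) $N\ge2$, and $X$ is $C^3$ and non-degenerate; (ii) $N\ge3$, and $X$, which may be non-smooth, satisfies Pickands' condition, has a covariance that is smooth off the diagonal, and has a spectrum bounded below by a power. A stability estimate shows that balls are the only minimizers, up to null sets. The proof rests on a new geometric inequality. For $N\ge3$ and any compact set $K$ of sufficiently small diameter, balls minimize, at fixed volume, the measure of the congruent copies of $K$ that meet a set.
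\end{abstract}

\section{Introduction}

A central question about the excursion probability $\P\{\sup_{p\in D}X(p)\ge u\}$ of a Gaussian field is how it depends on the geometry of $D$ \cite{AT07,AW09,Piterbarg96}. Most known answers fix $D$ and let $u\to\infty$. For isotropic fields on manifolds, Cheng \cite{Cheng15} obtained two such approximations. For smooth fields, the expected Euler characteristic \cite{TTA05} is an explicit combination of the Lipschitz--Killing curvatures of $D$, led by the volume and the surface area. For non-smooth fields, the approximation is of Pickands' type \cite{Pickands69} and sees only the volume. These formulas suggest an isoperimetric problem: among all sets of a given volume, which has the smallest excursion probability?

The approximations do not settle this problem at any level. In the smooth case they show that a ball $B$ beats each fixed regular competitor $D$, but only above a level that depends on $D$. As $D$ approaches $B$, the gain in surface area falls below the error bound. Irregular sets are not covered, and the expansion already changes for sets that are not locally convex \cite{AP13}. In the non-smooth case all smooth domains of the same volume have the same approximation.

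In this paper we solve the problem at high levels on $\R^N$ and $\S^N$. Theorem \ref{Thm:main} states that there are $u_0,c>0$, depending only on the field and the volume, such that
\[
\P\Big\{\sup_D X\ge u\Big\}\ \ge\ \P\Big\{\sup_B X\ge u\Big\}+c\,u^{2(N-1)/\alpha}\,\Psi(u)\inf_{B'}|D\triangle B'|^2
\]
for every $u\ge u_0$ and every compact $D$ with $|D|=|B|$. Here $\alpha$ is Pickands' index, $\Psi$ is the standard normal tail, and $B'$ runs over the balls congruent to $B$. There is no error term and no regularity assumption on $D$. In $\R^N$, $N\ge 2$, the theorem covers every non-constant isotropic Gaussian field with $C^3$ paths. For $N\ge3$ it covers non-smooth fields under condition ({\bf H}2) below, for example those with covariance $e^{-|p-q|^\alpha}$, $0<\alpha<2$. Some restriction on the level is necessary (Remark \ref{Rem:final}). The classical model for the result is the linear field on the sphere, for which the comparison with a ball is the L\'evy--Schmidt isoperimetric inequality.

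A high excursion set is typically a single small cluster $K$, which is fractal when $X$ is non-smooth. The core of the paper is therefore a deterministic statement, Theorem \ref{Thm:kinematic}. In $\R^N$, $N\ge3$, it says that
\begin{equation}\label{Eq:BM}
\int_{O(N)}|D+\Theta K|\,d\Theta\ \ge\ |B+K|
\end{equation}
for all compact $K$ and $D$ with $|D|=|B|$ and $\diam K\le\delta_N\diam B$. When $K$ is a ball, this is the Brunn--Minkowski inequality; see \cite{CDNV18} for the associated nonlocal perimeter. When $K$ and $D$ are both convex, it follows from the kinematic formula and the Alexandrov--Fenchel inequalities \cite{Schneider14}. For general $K$ it appears to be new, and in the plane it is false.

Our method is to calibrate the ball by the point of the cluster nearest to its center, and to blow up the remainder. Calibrations by foliations for two-point nonlocal perimeters appear in \cite{Cabre20}. We also borrow chaining arguments from \cite{BBM01,Ponce04}, the expansion of a nearly round set in spherical harmonics from \cite{Fuglede89,Christ17}, and an asymmetry functional from \cite{BDV15}.

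\section{A Kinematic Isoperimetric Inequality}

\subsection{Preliminaries on Nearest Points}

Let $M$ be $\R^N$ or $\S^N$, $N\ge2$, with distance $d$, volume $|\cdot|$ and closed balls $B(z,r)$. Fix $o\in M$ and $0<R<\diam M$, and put $B_r=B(o,r)$ and $B=B_R$. In polar coordinates $(r,\theta)$ about $o$ the volume element is $\sn^{N-1}(r)\,dr\,d\theta$, where $\sn r=r$ or $\sin r$. We write $S(r_0,b)=\{|r-r_0|\le b\}$ and $S(b)=S(R,b)$. The symbol $\av$ denotes an average. For compact $D$ with $|D|=|B|$, define
\[
\A_z(D)=\int_{D\triangle B(z,R)}\min\{|d(x,z)-R|,1\}\,dx,\qquad \A(D)=\min_{z\in M}\A_z(D).
\]
Since $|D\triangle B|\le Ct+\A_o(D)/t$ for $0<t\le1$, we have
\begin{equation}\label{Eq:asym}
|D\triangle B(z,R)|^2\le C\A_z(D).
\end{equation}

Let $G$ be the isometry group of $M$, with Haar measure normalized by $\int f(go)\,dg=\int_M f$. Let $\mu$ be a $G$-invariant measure on the nonempty closed sets $A\subset M$ such that
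\[
F(D):=\mu\{A\cap D\neq\emptyset\}<\infty\quad\text{for compact } D.
\]
Almost every point has a unique nearest point in a given closed set. By invariance, for each $z$ the point $\pi_z$ of $A$ nearest to $z$ is therefore unique $\mu$-a.e. Let $\nu$ be the image of $\mu$ under $\pi_o$, and put
\[
\Ex(D;S)=\mu\{A\cap D\ne\emptyset,\ \pi_o\in S\setminus D\},\qquad \Ex(D)=\Ex(D;M).
\]
Then
\begin{equation}\label{Eq:calib}
F(D)=\nu(D)+\Ex(D),\qquad \Ex(B_r)=0 .
\end{equation}
The monotonicity in the next lemma goes back to Kneser; see \cite{Stacho76}.

\begin{lemma}\label{Lem:mono}
On $\{0<r<\diam M\}$, the measure $\nu$ has a nonincreasing radial density $H(r)$. For $z$ close to $o$,
\begin{equation}\label{Eq:shift}
\Ex(B(z,R))=\int_{B\triangle B(z,R)}|H(r(x))-H(R)|\,dx .
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi\ge0$ be smooth and nonincreasing, constant near $0$ and zero near $\diam M$. Since $d(z,\pi_o)\ge d(z,\pi_z)$, the function $z\mapsto\int\phi(d(x,z))\,\nu(dx)$ is maximal at $o$. Its Laplacian there is thus nonpositive. Writing the rotation invariant measure $\nu$ as $H\sn^{N-1}dr\,d\theta$ with $H$ a distribution, we get $\int(\phi'\sn^{N-1})'H\,dr\le0$. As $-\phi'\sn^{N-1}$ is an arbitrary nonnegative test function, $H'\le0$. Formula \eqref{Eq:shift} follows from \eqref{Eq:calib} and $F(B(z,R))=F(B)$.
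\end{proof}

For functions $f\ge0$ put $F(f)=\int\sup_Af\,d\mu$. This functional is convex and invariant, so it does not increase when $f$ is averaged over isometries. Let $J_t$ be such an average, defined by a smooth bump at scale $t$. We use a radial bump on the translations of $\R^N$, and a conjugation invariant bump on $G$ for $\S^N$. Then $J_t$ has a smooth radial kernel supported in $\{d\le t\}$, and $|\nabla^jJ_tf|\le C_jt^{-j}\sup|f|$.

\subsection{Congruent Copies of a Small Set}

In the rest of this section $K$ is a compact set of diameter $\ep>0$, and $\mu$ is the image of $dg$ under $g\mapsto gK$. We write $F=F_K$ when necessary. We may assume $o\in K$, and we identify $K$ with $\exp_o^{-1}K\subset\R^N$. Put
\[
h(\omega)=\max_{k\in K}k\cdot\omega,\qquad \tau=\av_{\omega\in\S^{N-1}}h(\omega),
\]
so that $c\ep\le\tau\le\ep$. The constants $c,C$ depend only on $M$ and $R$. The radii $r,r_0$ lie in a fixed small neighborhood of $R$, and $\ep,b,\beta,\vt$ are smaller than a fixed constant.

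\begin{lemma}\label{Lem:H}
We have $F(B)=|B|+\tau\Per(B)+O(\ep^2)$. Near $R$ the function $H$ is Lipschitz, $H=1+O(\ep)$, and
\[
0\le -H'(r)\le (N-1)\tau/\sn^2r+C\ep^2 .
\]
\end{lemma}
\begin{proof}
The ray from $o$ in direction $\omega$ leaves $B(k,r)$ at time
\[
\varrho_k(r,\omega)=r+k\cdot\omega+q(r,\omega,k),
\]
where $q$ is smooth and vanishes to second order at $k=0$. Put $\varrho=\max_{k\in K}\varrho_k$ and $W(r)=\int_0^r\sn^{N-1}$. Since $d(o,gK)=d(g^{-1}o,K)$, the number $F(B_r)$ is the volume $\int W(\varrho)\,d\omega$ of the $r$-neighborhood of $K$. Now $W(\varrho_k)=W(r)+\sn^{N-1}(r)(k\cdot\omega+\tilde q)$, with $\tilde q$ of the same type as $q$. Hence
\[
F(B_r)=|B_r|+\Per(B_r)(\tau+e(r)),\qquad e(r)=\av_\omega\big[\max_k(k\cdot\omega+\tilde q)-h(\omega)\big].
\]
A maximum preserves Lipschitz bounds and lower bounds on second derivatives. So $|e|+|e'|\le C\ep^2$ and $e''\ge-C\ep^2$ in distributions. Finally $H=1+(N-1)(\tau+e)\sn'/\sn+e'$ and $(\sn'/\sn)'=-\sn^{-2}$. Together with Lemma \ref{Lem:mono}, this gives the claims.
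\end{proof}

Let $\E_x$ denote expectation over $A=gK$ conditioned on $\pi_o=x$; it is defined for a.e.\ $x$. We describe $y\in A$ by its tangential and radial displacements
\[
v(y)=\sn(r(x))\exp_{\theta(x)}^{-1}\theta(y),\qquad w(y)=r(y)-r(x)\ge0 .
\]
For $Y\in T_{\theta(x)}\S^{N-1}$ and $\beta>0$ put
\[
\Phi(Y)=\max_{y\in A}\,(Y\cdot v-w),\qquad \Phi^*(\beta)=\max_{y\in A}\,(\beta|v|-w).
\]
Both are nonnegative, and
\begin{equation}\label{Eq:cone}
w(y)\le\beta|v(y)|\quad\Longrightarrow\quad \beta|v(y)|+w(y)\le\Phi^*(3\beta).
\end{equation}
It is essential that the next estimates hold however small $\beta$, $|Y|$ and $b$ are compared with $\ep$.

\begin{lemma}\label{Lem:tilt}
(a) $\E_x\Phi^*(\beta)\le C\ep\beta^2$, and $\E_x\Phi(Y)=\frac\tau2|Y|^2(1+O(\ep+|Y|))$ for small $|Y|$.

(b) If $d(o,z)=b$, then $w(\pi_z)\le Cb|v(\pi_z)|$ and $\E_x|v(\pi_z)|\le C\ep b$. The average of $\E_x|v(\pi_z)|$ over such $z$ is at least $c\ep b$.
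\end{lemma}
\begin{proof}
(a) Fix $r=r(x)$ and omit it from the notation. The point $g^{-1}o$ equals $\exp_o(\varrho(\omega)\omega)$ for some $\omega$, and $x=gk_0$, where $\varrho_{k_0}(\omega)=\varrho(\omega)$. This point is distributed according to volume, which is $(1+O(\ep))\sn^{N-1}(r)\,dr\,d\omega$ in the coordinates $(r,\omega)$. So under $\E_x$ the direction $\omega$ has density $1+O(\ep)$ with respect to the uniform law. Also, $\E_x$ is invariant under the isometries fixing $o$ and $x$.

For a unit vector $e\perp\omega$, let $\omega'=\omega\cos\beta+e\sin\beta$ and
\[
\Lambda=\max_k\big[\varrho_k(\omega')-\varrho_{k_0}(\omega')\big]=\varrho(\omega')-\varrho_{k_0}(\omega')\ge0.
\]
If $(\omega,e)$ is uniform, then so is $\omega'$. Therefore
\begin{equation}\label{Eq:identity}
\av_{\omega,e}\Lambda=\av_{\omega,e}\big[\varrho_{k_0}(\omega)-\varrho_{k_0}(\omega')\big]=(1-\cos\beta)(\tau+O(\ep^2)),
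\end{equation}
because the terms linear in $e$ average to zero and $k_0\cdot\omega=h(\omega)+O(\ep^2)$.

On the other hand, let $y=gk$. Then $\varrho_{k_0}(\omega)-\varrho_k(\omega)=(1+O(\ep))w$. The differential of $k\mapsto(v,w)$ is within $O(\ep)$ of an isometry that sends $-\omega$ to the radial direction. Call its restriction to $\omega^\perp$ $U$. In particular $|k-k_0|\le C(|v|+w)$. Since $\nabla_\omega q$ is $C\ep$-Lipschitz in $k$, we get
\begin{equation}\label{Eq:tilt}
\varrho_k(\omega')-\varrho_{k_0}(\omega')=\beta\,Ue\cdot v-w+O\big((\ep+\beta)(\beta|v|+w)\big).
\end{equation}
For a given $y$, a fixed proportion of the directions $e$ satisfy $Ue\cdot v\ge|v|/2$, and for these $\Lambda\ge\beta|v|/4-2w$. Hence $\Phi^*(\beta/8)\le C\av_e\Lambda$, and \eqref{Eq:identity} gives the first claim. The maximizers in $\Lambda$ and in $\Phi(\beta Ue)$ satisfy $w\le2\beta|v|$. By \eqref{Eq:cone} and \eqref{Eq:tilt}, $|\Lambda-\Phi(\beta Ue)|\le C(\ep+\beta)\Phi^*(6\beta)$. The second claim now follows from \eqref{Eq:identity} and rotation invariance.

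(b) Write $z=\exp_oZ$. Near $\partial B$ we have $d(\cdot,z)=r-Z\cdot\theta+O(b^2)$ in $C^1$. With $Y$ the projection of $Z/\sn r$ onto $\theta(x)^\perp$, this gives
\[
d(x,z)-d(y,z)=Y\cdot v-w+O\big((\ep+b)(b|v|+w)\big).
\]
The left side is maximal, and nonnegative, at $y=\pi_z$. So $w(\pi_z)\le Cb|v(\pi_z)|$, and the upper bound follows from \eqref{Eq:cone} and (a). The maximum is at most $Cb|v(\pi_z)|$ and at least $\Phi(Y)-C(\ep+b)\Phi^*(Cb)$. The lower bound follows from (a).
\end{proof}

Call $K$ \emph{admissible} if $N\ge3$, or if $N=2$ and $K$ is a union of closed discs of radius $(\diam K)/16$. The next lemma shows that $\Ex$ controls the oscillations of $D$. It is the only place where admissibility is used.

\begin{lemma}\label{Lem:box}
Let $K$ be admissible, $D$ compact, $f=\one_D$ and $\vt\ge\ep$. With $S^*=S(r_0,10b)$, put
\[
\mathcal B=\frac{\Ex(D;S^*)}{\ep b}+\min\{|S^*\cap D|,\,|S^*\setminus D|\}.
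\]
Let $\mathcal N$ be the set of pairs $x,x'\in S(r_0,b)$ with $\angle(\theta(x),\theta(x'))\le\vt$ and $|r(x)-r(x')|\le\vt b$. Then
\[
\iint_{\mathcal N}|f(x)-f(x')|\,dx\,dx'\le C\vt^{N+1}b\,\mathcal B .
\]
\end{lemma}
\begin{proof}
Let $\chi$ be a radial $1/b$-Lipschitz cutoff, equal to $1$ on $S(r_0,4b)$ and to $0$ off $S(r_0,5b)$. Let $\tilde f$ be whichever of $f$ and $f-1$ has $\int_{S^*}|\tilde f|\le\mathcal B$. Suppose first that $N\ge3$.

\emph{Step 1.} We claim that for $z\in B_{2b}$,
\begin{equation}\label{Eq:switch}
\int\chi(\pi_o)\,|f(\pi_z)-f(\pi_o)|\,d\mu\le C\ep b\,\mathcal B .
\end{equation}
The positive part of $f(\pi_z)-f(\pi_o)$ contributes at most $\Ex(D;S^*)$. It remains to bound the integral without absolute values, which equals
\[
\int\chi\tilde f\,\big[H(d(x,z))-H(d(x,o))\big]dx+\int\big[\chi(\pi_o)-\chi(\pi_z)\big]\tilde f(\pi_z)\,d\mu .
\]
The first term is $O(\ep b\mathcal B)$ by Lemma \ref{Lem:H}. In the second, Lemma \ref{Lem:tilt}(b) shows that the bracket vanishes unless $\pi_z\in S^*$, and that it is $O(d(\pi_o,\pi_z))$. By the same lemma with $o$ and $z$ exchanged, the conditional mean of this distance given $\pi_z$ is $O(\ep b)$. This proves \eqref{Eq:switch}.

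\emph{Step 2.} Fix $z\in B_b$. Let $P(r,r',\phi)$ be the probability that $f$ differs at a uniformly rotated pair of points that lie at distances $r,r'$ from $z$ and subtend the angle $\phi$ at $z$. Since $N\ge3$, two directions at angle $\phi'$ can be joined by an even number, at most $2+\phi'/\phi$, of steps of angle exactly $\phi$. Place the vertices of such a chain alternately at distances $r$ and $r'$, and rotate it at random. This gives
\[
P(r,r',\phi)\ge c\,(\phi/\vt)\,P(r,r,\phi')\qquad\text{for }\phi\le C\ep,\ \phi'\le C\vt .
\]
Take $z'$ uniform on $\partial B(z,b)$. The law of $(\pi_z,\pi_{z'})$ is invariant under rotations about $z$. The angle subtended by this pair is at most $C\ep$, and its conditional mean given $d(z,\pi_z)$ is at least $c\ep b$ by Lemma \ref{Lem:tilt}(b). Applying \eqref{Eq:switch} to both $z$ and $z'$, we obtain
\begin{equation}\label{Eq:tangential}
\int_{r_0-2b}^{r_0+2b}P(r,r,\phi')\,dr\le C\vt\,\mathcal B\qquad\text{for }\phi'\le C\vt .
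\end{equation}

\emph{Step 3.} Let $\Xi(x,x')=|f(x)-f(x')|$ if $x\in S(r_0,b)$, $|r(x)-r(x')|\le\vt b$ and $4\vt\le\angle(\theta(x),\theta(x'))\le7\vt$, and let $\Xi=0$ otherwise. By \eqref{Eq:tangential}, $\int dr\iint_{\partial B(z,r)^2}\Xi\le C\vt^N\mathcal B$ for every $z\in B_b$. Integrate over $z$, and put $\Delta(z)=d(x,z)-d(x',z)$. The coarea formula gives
\[
\iint\Xi(x,x')\Big(\int_{\{\Delta=0\}\cap B_b}|\nabla\Delta|^{-1}\Big)dx\,dx'\le Cb^N\vt^N\mathcal B .
\]
Where $\Xi\neq0$ we have $|\Delta(o)|\le\vt b$, $|\nabla\Delta(o)|\ge3\vt$, and $|\nabla\Delta|+|\nabla^2\Delta|\le C\vt$ on $B_b$. So the totally geodesic hypersurface $\{\Delta=0\}$ meets $B_{b/2}$, and the inner integral is at least $cb^{N-1}/\vt$. Thus $\iint\Xi\le C\vt^{N+1}b\mathcal B$. For $(x,x')\in\mathcal N$, the inequality $|f(x)-f(x')|\le\Xi(x,x'')+\Xi(x',x'')$ holds for a set of $x''$ of volume at least $c\vt^Nb$. Averaging over $x''$ proves the lemma for $N\ge3$.

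Now let $N=2$. If $\pi_o=x$, then $A$ contains the disc of radius $\ep/16$ that touches $B_{r(x)}$ at $x$ from outside. For a small constant $c_1$, this disc contains $Tx$ for every shift
\[
T(r,\theta)=(r+r',\theta+\theta'),\qquad |\theta'|\le c_1\ep b,\quad c_1\ep b^2\le r'\le2c_1\ep b^2 .
\]
So $\int\chi(f\circ T-f)_+\,dr\,d\theta\le C\Ex(D;S^*)$. Also,
\[
\int\chi(f\circ T-f)\,dr\,d\theta=\int(\chi\circ T^{-1}-\chi)\tilde f\,dr\,d\theta=O(\ep b\mathcal B).
\]
Hence $\int\chi|f\circ T-f|\le C\ep b\mathcal B$. Any shift with $|\theta'|\le\vt$ and $|r'|\le\vt b$ is a product of $O(\vt/(\ep b))$ such shifts and their inverses, with partial products moving $r$ by at most $2b$. It therefore changes $f$ by $O(\vt\mathcal B)$ in $L^1(S(r_0,b))$. Integrating over these shifts completes the proof.
\end{proof}

\subsection{Minimality of Balls}

Choose $k_1,k_2\in K$ at distance $\ep$, and put $\Omega(f)=\int|f(gk_1)-f(gk_2)|\,dg$. Then
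\begin{equation}\label{Eq:maxmin}
\int\max_if(gk_i)\,dg=\int f+\tfrac12\Omega(f),\qquad \int\min_if(gk_i)\,dg=\int f-\tfrac12\Omega(f).
\end{equation}
For $t\ge\ep$, two points at distance at most $t$ can be joined by at most $3t/\ep$ steps of length exactly $\ep$. Therefore
\begin{equation}\label{Eq:chain}
\int|f(gp)-f(gp')|\,dg\le(3t/\ep)\,\Omega(f)\qquad\text{if } d(p,p')\le t .
\end{equation}

\begin{lemma}\label{Lem:global}
Let $\ep_n=\diam K_n\to0$ and $|D_n|=|B|$. If $F_{K_n}(D_n)\le F_{K_n}(B)+o(\ep_n)$, then $\A(D_n)\to0$.
\end{lemma}
\begin{proof}
By \eqref{Eq:maxmin} and Lemma \ref{Lem:H}, $\Omega(\one_{D_n})\le C\ep_n$. Fix a small $t$ and put $f_n=J_t\one_{D_n}$. Then $\|f_n-\one_{D_n}\|_1\le Ct$ by \eqref{Eq:chain}. By Taylor's formula,
\[
F_{K_n}(D_n)\ge F_{K_n}(f_n)\ge|B|+\tau_n\int|\nabla f_n|-C_t\ep_n^2 .
\]
So $\int|\nabla f_n|\le\Per(B)+o(1)$. By the coarea formula, some superlevel set $E_n$ of $f_n$, at a level in $[\sqrt t,1-\sqrt t]$, has $\Per(E_n)\le(\Per(B)+o(1))/(1-2\sqrt t)$ and $|E_n\triangle D_n|\le C\sqrt t$. Let $t\to0$ slowly with $n$. Sets whose volumes tend to $|B|$ and whose perimeters are at most $\Per(B)+o(1)$ converge to $B$ in measure, up to isometries. On $\R^N$ this follows from \cite{FMP08}. On $\S^N$ it follows from compactness in $BV$ and the uniqueness of isoperimetric sets.
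\end{proof}

For $|D|=|B|$, write $\kappa=\one_D-\one_B$ and $m(s)=|(D\triangle B)\setminus S(s)|$.

\begin{lemma}\label{Lem:far}
Let $s,t>0$ be small and $|D\triangle B|\le|B_t|/2$. If $\ep$ is small enough in terms of $s$ and $t$, then
\[
F(D)-F(B)\ge\Ex(D;S(s))-\int_{S(s)}|\kappa|\,|H-H(R)|+\frac{\ep}{12t}\,m(2s)-C_s\ep\,m(s).
\]
\end{lemma}
\begin{proof}
Let $\mu_+$ be the measure of the event that $r(\pi_o)>R+s$ and $A$ meets $D$. Let $\mu_-$ be that of the event that $r(\pi_o)<R-s$ and $A$ misses $D$. Then
\[
F(D)-F(B)=\Ex(D;S(s))+\int_{S(s)}\kappa H+\mu_+-\mu_- .
\]
Put $E_+=D\cap\{r>R+s\}$, $E_-=\{r<R-s\}\setminus D$ and $f_\pm=\chi\one_{E_\pm}$. Here $\chi$ is a Lipschitz cutoff equal to $0$ on $S(3s/2)$ and to $1$ off $S(2s)$. The quantity
\[
((1-\chi)\one_{E_+})(\pi_o)+\max_if_+(gk_i)
\]
is at most $1+C_s\ep$ on the first event and vanishes off it. The quantity
\[
((1-\chi)\one_{E_-})(\pi_o)+\min_if_-(gk_i)
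\]
is at least $1-C_s\ep$ on the second event. Averaging \eqref{Eq:chain} over $p'\in B(p,t)$ and using $|E_\pm|\le|B_t|/2$ gives $\Omega(f_\pm)\ge\frac{\ep}{6t}\int f_\pm$. By \eqref{Eq:maxmin} and $H=1+O(\ep)$,
\[
\pm\mu_\pm\ge\pm H(R)|E_\pm|+\frac{\ep}{12t}\int f_\pm-C_s\ep|E_\pm| .
\]
Since $\int\kappa=0$, the lemma follows.
\end{proof}

We can now prove the geometric inequality.

\begin{theorem}\label{Thm:kinematic}
Let $M$ be $\R^N$ or $\S^N$, $N\ge 2$. There are $\delta,c>0$, depending only on $M$ and $R$, such that
\[
F_K(D)\ge F_K(B)+c\,(\diam K)\,\A(D)
\]
for every admissible nonempty compact $K$ with $\diam K\le\delta$ and every compact $D$ with $|D|=|B|$.
\end{theorem}
\begin{proof}
The inequality is trivial if $K$ is a point. It is also trivial if $\A(D)=0$, since $D$ then contains a ball of radius $R$. So if the theorem fails, there are sequences $K_n,D_n$ such that, omitting the index $n$,
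\[
\ep\to0,\qquad a:=\A(D)^{1/2}>0,\qquad F(D)-F(B)\le o(\ep a^2).
\]
By Lemma \ref{Lem:global}, $a\to0$. We may assume $\A(D)=\A_o(D)$. Then $|D\triangle B|\le Ca$, and $m(s)\le a^2/s$ for $s\le1$. Write $\mathsf s=\sn R$. We pass to subsequences without comment.

\emph{Step 1: energy bounds.} Lemmas \ref{Lem:far} and \ref{Lem:H} give, for a fixed small $s_0$,
\begin{equation}\label{Eq:apriori}
\Ex(D;S(s_0))\le C\ep a^2 .
\end{equation}
They also give $\limsup m(2s)/a^2\le C_st$ for all small $s$ and $t$. Hence $m(s)=o(a^2)$ for every fixed $s>0$. Apply the two lemmas once more, and let $s\to0$. For every fixed $L$ we obtain
\begin{equation}\label{Eq:upper}
\limsup\frac{\Ex(D;S(La))}{\tau a^2}\le\frac{N-1}{\mathsf s^2}.
\end{equation}

\emph{Step 2: tails.} Let $L$ be large. Cover $\{La\le|r-R|\le s_0/2\}$ by shells $S_j=S(r_j,b_j)$ with $b_j=|r_j-R|/20\ge La/20$, whose enlargements $S_j^*=S(r_j,10b_j)$ lie in $S(s_0)$ and have bounded overlap. Put $m_j=\int_{S_j}|\kappa|$ and $m_j^*=\int_{S_j^*}|\kappa|$. Then $\sum b_jm_j^*\le Ca^2$ and $m_j\le Cb_j/L^2$.

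Take $\vt=C_1L^{-2/N}$ with $C_1$ large. For each $x\in S_j$, the points $x'$ with $(x,x')\in\mathcal N$ fill a volume of at least $c\vt^Nb_j\ge2m_j$. On $S_j^*$ the function $|\kappa|$ is $\one_D$ or $1-\one_D$. So Lemma \ref{Lem:box} gives
\[
b_jm_j\le C\vt\big(\Ex(D;S_j^*)/\ep+b_jm_j^*\big).
\]
Summing, and using \eqref{Eq:apriori} and $m(s_0/2)=o(a^2)$, we get
\begin{equation}\label{Eq:tail}
\limsup\ a^{-2}\int_{M\setminus S(La)}|\kappa|\min\{|r-R|,1\}\le CL^{-2/N}.
\end{equation}

\emph{Step 3: the blow-up is a set.} Use the coordinates $\sigma=(r-R)/a$ and $\theta$. In these coordinates $\one_D$ converges locally weakly to some $f:\R\times\S^{N-1}\to[0,1]$. Apply Lemma \ref{Lem:box} with $r_0=R$ and $b=La$, so that $\mathcal B\le C_La$. For an indicator function, $|f(x)-f(x')|\ge f(x)(1-f(x'))$, and the integral of this product passes to weak limits. Therefore
\[
\vt^{-N}\iint f(x)(1-f(x'))\le C_L\vt,
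\]
where the integral is over pairs in $\{|\sigma|\le L\}$ at distance at most $\vt$. Letting $\vt\to0$ shows that $f\in\{0,1\}$ a.e.

\emph{Step 4: the blow-up is a subgraph.} Fix $L$ and put $D^L=(D\cap B_{R+La})\cup B_{R-La}$. Then $\Ex(D^L)\le\Ex(D;S(La))$. Let $f^L$ be the corresponding truncation of $f$. For $0<\lambda<1$, let $\bar f_n$ be the average of $J_{\lambda a}\one_{D^L}$ over rotations about $o$, with a smooth density supported within $\lambda$ of the identity. Then $F(\bar f_n)\le F(D^L)$.

The measure $\nu$ is rotation invariant, and $J_{\lambda a}\one_{D^L}-\one_{D^L}$ has zero integral and is supported in $S((L+1)a)$. Let $\bar H$ be a $C_L\ep$-Lipschitz function supported in $S((L+2)a)$ that equals $H-H(R)$ on $S((L+1)a)$. Then
\[
\int\bar f_n\,d\nu-\nu(D^L)=\int_{D^L}(J_{\lambda a}\bar H-\bar H)=O_L(\lambda\ep a^2).
\]
Consequently
\begin{equation}\label{Eq:mollified}
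\int\E_x\big[\max_A\bar f_n-\bar f_n(x)\big]\,\nu(dx)=F(\bar f_n)-\int\bar f_n\,d\nu\le\Ex(D;S(La))+C_L\lambda\ep a^2 .
\end{equation}
In the coordinates $(\sigma,\theta)$ the functions $\bar f_n$ are bounded in $C^2$, so they converge in $C^1$ to some $\bar f$. The limit equals $1$ for $\sigma\le-L-1$ and $0$ for $\sigma\ge L+1$. The averaging moves points by $O(\lambda)$ in these coordinates, so $\bar f\to f^L$ weakly as $\lambda\to0$.

Fix $x=(\sigma,\theta)$ and $Y\in T_\theta\S^{N-1}$, and let $y$ attain the maximum in $\Phi(aY)$. By Lemma \ref{Lem:tilt}(a), the convex functions $(\tau a^2)^{-1}\E_x\Phi(a\,\cdot)$ converge to $|\cdot|^2/2$. The vector $\E_xv(y)/(\tau a)$ is a subgradient of this function at $Y$. Hence
\[
\frac{\E_xv(y)}{\tau a}\to Y,\qquad \frac{\E_xw(y)}{\tau a^2}=Y\cdot\frac{\E_xv(y)}{\tau a}-\frac{\E_x\Phi(aY)}{\tau a^2}\to\frac{|Y|^2}2 .
\]
Moreover, $w(y)/a\le|Y||v(y)|$ and $|v(y)|\le C\ep$, while $\E_x|v(y)|\le C_Y\ep a$ by \eqref{Eq:cone}. Taylor's formula gives
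\[
\frac{\E_x[\bar f_n(y)-\bar f_n(x)]}{\tau a}\to\frac{Y\cdot\nabla_\theta\bar f}{\mathsf s}+\frac{|Y|^2}2\,\partial_\sigma\bar f .
\]
Locally $\nu(dx)=(1+o(1))\,a\,\mathsf s^{N-1}d\sigma\,d\theta$. By Fatou's lemma, \eqref{Eq:mollified} and \eqref{Eq:upper},
\[
\mathsf s^{N-1}\iint\sup_Y\Big(\frac{Y\cdot\nabla_\theta\bar f}{\mathsf s}+\frac{|Y|^2}2\,\partial_\sigma\bar f\Big)d\sigma\,d\theta\le\frac{N-1}{\mathsf s^2}+C_L\lambda .
\]
This forces $\partial_\sigma\bar f\le0$. Put $\bar\varphi(\theta)=\int(\bar f-\one_{\{\sigma<0\}})\,d\sigma$ and choose $Y=\nabla\bar\varphi/\mathsf s$. The left side is then seen to be at least $\frac12\mathsf s^{N-3}\int|\nabla\bar\varphi|^2$.

Let $\lambda\to0$ and then $L\to\infty$. By Step 3, $f$ is the indicator of a subgraph $\{\sigma<\varphi(\theta)\}$. The normalization $\A_o(D)=a^2$ and \eqref{Eq:tail} give $\frac12\mathsf s^{N-1}\int\varphi^2=1$. Thus $\varphi\ne0$ and
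\begin{equation}\label{Eq:wrong}
\int_{\S^{N-1}}|\nabla\varphi|^2\le(N-1)\int_{\S^{N-1}}\varphi^2 .
\end{equation}

\emph{Step 5: contradiction.} From $\int\kappa=0$ and $m(La)\le a/L$ we get $\int\varphi=0$. Let $\psi_z(x)$ be $d(x,z)-R$ truncated to $[-1,1]$. Then $\A_z(D)=\int_D\psi_z+\text{const}$. For $z=\exp_o(aZ)$, the choice of $o$ gives
\[
0\le\frac{\A_z(D)-\A_o(D)}{a^2}=\frac1{a^2}\int\kappa\,(\psi_z-\psi_o)+\frac{\A_z(B)}{a^2}\le-\mathsf s^{N-1}\int\varphi\,Z\cdot\theta\,d\theta+C|Z|^2+o(1).
\]
Since $Z$ is arbitrary, $\int\varphi\,\theta\,d\theta=0$. So $\varphi$ is orthogonal to the spherical harmonics of degrees $0$ and $1$, and $\int|\nabla\varphi|^2\ge2N\int\varphi^2$. This contradicts \eqref{Eq:wrong}.
\end{proof}

\begin{remark}
We record two consequences and a limitation.
\begin{itemize}
\item In $\R^N$, $F_K(D)=\int_{O(N)}|D+\Theta K|\,d\Theta$. By scaling, Theorem \ref{Thm:kinematic} gives \eqref{Eq:BM}.
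\item Let $N\ge3$. Taking $K$ to be a pair of points shows that balls maximize $\iint_{D\times D}k(d(x,y))\,dx\,dy$ at volume $|B|$, for every kernel $k\ge0$ supported in $[0,\delta]$. Unlike in Riesz's rearrangement inequality, $k$ need not be monotone.
\item In $\R^2$ some condition on $K$ is needed. Let $K$ be two adjacent vertices of a regular $n$-gon inscribed in $\partial B$, with $n$ large. Let $D=\{r\le R_t+t\cos n\theta\}$, with $R_t$ chosen so that $|D|=|B|$. In the event defining $\Ex(D)$, the radii of both points lie in an interval of length $O(t^2)$ determined by $\theta(\pi_o)$. So $\Ex(D)=o(t^2)$. But $H(r)=1+\frac2\pi\arcsin\frac{\ep}{2r}$ near $R$, so $\nu(D)\le\nu(B)-c_nt^2$. By \eqref{Eq:calib}, $F(D)<F(B)$ for small $t$.
\end{itemize}
\end{remark}

\section{Smooth and Non-smooth Isotropic Gaussian Random Fields}

\subsection{Clusters of High Excursions}

Let $X$ be a centered Gaussian field on $M$ with continuous paths. Assume that its covariance is isotropic and satisfies Pickands' condition:
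\begin{equation}\label{Eq:cov}
\Gamma(p,q)=\rho(d^2(p,q))=1-c_0d^\alpha(p,q)(1+o(1))\quad\text{as } d(p,q)\to0,
\end{equation}
where $c_0>0$ and $0<\alpha\le2$. We assume in addition \emph{one} of the following conditions.
\begin{itemize}
\item[({\bf H}1)] $N\ge2$, $X\in C^3(M)$ almost surely, and $(X(p),\nabla X(p),X(q),\nabla X(q))$ is non-degenerate for all $p\ne q$. In this case $\alpha=2$.
\item[({\bf H}2)] $N\ge3$, $\Gamma$ is $C^\infty$ off the diagonal, and the reproducing kernel Hilbert space $\mathcal H$ of $X$ contains a Sobolev space $W^{m,2}(M)$ for some $m$.
\end{itemize}
The last requirement holds if the spectral density on $\R^N$, or the angular power spectrum on $\S^N$, is bounded below by a negative power of one plus the frequency.

From now on constants may depend on $X$. Call a quantity \emph{negligible} if it is $O(e^{-(1+c)u^2/2})$ for some $c>0$. Let $A_u=\{X\ge u\}$. For each $\eta>0$ we have $\sup_{d\ge\eta}\Gamma<1$. On $\S^N$ this follows from either condition by compactness. On $\R^N$ it follows from Schoenberg's representation of $\Gamma$ as a mixture of Bessel kernels. By the Borell--TIS inequality \cite[Theorem 2.1.1]{AT07} applied to $X(p)+X(q)$,
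\begin{equation}\label{Eq:Borell}
\P\{\exists\,p\in A_u\cap U,\ q\in A_u\cap U':\ d(p,q)\ge\eta\}\ \text{ is negligible},
\end{equation}
uniformly over unit balls $U,U'$.

Take $\delta<1$ as in Theorem \ref{Thm:kinematic}, and put $\ell=u^{2N/\alpha+2}$. A \emph{cluster} is an admissible nonempty compact set $K\subset A_u$ with $\diam K\le\delta$ and $d(K,A_u\setminus K)>\ell$. Let $\tilde A$ be the closed set that remains when all clusters are removed from $A_u$. Let $F_{\rm cl}(D)$ be the expected number of clusters that meet $D$, and put $\tilde F(D)=\P\{\tilde A\cap D\ne\emptyset\}$. Then
\begin{equation}\label{Eq:split}
\P\Big\{\sup_DX\ge u\Big\}=F_{\rm cl}(D)+\tilde F(D)\qquad\text{if }\diam D\le\ell .
\end{equation}

\begin{lemma}\label{Lem:clusters}
For each fixed ball $U$, $\tilde F(U)$ is negligible. For large $u$, $F_{\rm cl}(\{o\})\ge\Psi(u)/2$, and for all compact $D$ with $|D|=|B|$,
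\[
F_{\rm cl}(D)\ge F_{\rm cl}(B)+c\,u^{2(N-1)/\alpha}\Psi(u)\,\A(D).
\]
\end{lemma}
\begin{proof}
Fix a small $\eta\le\delta$. By \eqref{Eq:Borell} and a union bound, outside a negligible event every $p\in A_u\cap U$ satisfies $A_u\cap B(p,\ell+1)\subset B(p,\eta/4)$. For $N\ge3$, the set $K=A_u\cap B(p,\eta/4)$ is then a cluster.

For $N=2$ we must also check that $K$ is admissible. Let $\lambda=2c_0$. For unit vectors $e$ at points $q\in B(p,\eta)$, put $\xi=\nabla^2X(q)(e,e)+\lambda X(p)$. Its covariance with $X(p)$ tends to $0$ with $\eta$. Apply the Borell--TIS inequality to $X(p)\pm t\xi$, with $t$ small and then $\eta$ small. Outside a negligible event, $X(p)\ge u$ implies $|\xi|\le\lambda u/4$ and $X(p)\le5u/4$. Thus
\[
-\tfrac32\lambda u\le\nabla^2X\le-\tfrac34\lambda u\quad\text{on }B(p,\eta).
\]
Let $p^*$ maximize $X$ on $K$, and write $X(p^*)=u+\lambda u\varrho^2$. Then $B(p^*,\varrho)\subset K\subset B(p^*,2\varrho)$. At a point $x\in K\setminus B(p^*,\varrho)$ we have $|\nabla X|\ge\frac34\lambda u\varrho$. By Taylor's formula, $K$ contains a disc of radius $\varrho/4$ through $x$. Since $\diam K\le4\varrho$, the set $K$ is admissible. This proves the first claim, and hence $F_{\rm cl}(\{o\})=\Psi(u)(1+o(1))$.

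The intensity measure of the clusters is $G$-invariant. Decomposing it along orbits gives $F_{\rm cl}=\int F_K\,Q(dK)$ for a measure $Q$ on admissible sets of diameter at most $\delta$. (One may take the intensity measure weighted by $|K^1\cap B|/(|K^1||B|)$, where $K^1$ is the unit neighborhood of $K$.) We have $\int|K|\,dQ=F_{\rm cl}(\{o\})$ and
\[
\int|K|^2dQ\le\int_{B_\delta}\P\{X(o)+X(p)\ge2u\}\,dp\le\Psi(u)\int_{B_\delta}e^{-u^2(1-\Gamma(o,p))/4}dp\le Cu^{-2N/\alpha}\Psi(u).
\]
Jensen's inequality for the weight $|K|\,dQ$ gives $\int|K|^{1/N}dQ\ge c\,u^{2(N-1)/\alpha}\Psi(u)$. Since $\diam K\ge c|K|^{1/N}$, it remains to integrate Theorem \ref{Thm:kinematic} against $Q$.
\end{proof}

\subsection{The Remainder}

It is not enough to know that $\tilde F$ is negligible, because $\A(D)$ can be arbitrarily small. We need a bound proportional to $\A(D)$. It comes from the following estimate on near-ties between distant points.

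\begin{lemma}\label{Lem:ties}
Let $\pi_o,\pi_z$ be the nearest points of $A_u$, and fix $\eta>0$. There are $c,C>0$ such that, for all large $u$ and all small $t=d(o,z)$,
\[
\P\{\pi_o,\pi_z\in S(t),\ d(\pi_o,\pi_z)>\eta\}\le Ct^2e^{-(1+c)u^2/2}.
\]
\end{lemma}
\begin{proof}
\emph{Under ({\bf H}1).} The pair $(x,y)=(\pi_o,\pi_z)$ solves $2N$ equations: $X(x)=X(y)=u$, the gradient $\nabla X(x)$ is parallel to $\nabla d(\cdot,o)$, and $\nabla X(y)$ is parallel to $\nabla d(\cdot,z)$. Apply the Kac--Rice formula \cite[Theorem 6.2 and Proposition 6.5]{AW09} on the set $\{x,y\in S(t):d(x,y)>\eta\}$, which has volume $O(t^2)$. The system is uniformly non-degenerate there. Its density at the required value is at most $C\exp(-u^2/(1+\Gamma(x,y)))$, and the conditional mean of the absolute Jacobian is $O(u^{2N})$. This gives the bound.

\emph{Under ({\bf H}2).} The idea is to move the field near $\pi_o$ and near $\pi_z$ separately. Take $\eta_1$ much smaller than $\eta$, and cover $S(t)$ by boundedly many balls $B(p,\eta_1)$ with $p\in\partial B$. It suffices to bound $\P\{X\in E_1\cap E_2\}$ for two centers $p_1,p_2$ at distance at least $\eta/2$. Here $E_i$ is the set of continuous functions that are less than $u$ on $\{r<R-t\}\cap B(p_i,2\eta_1)$ and reach $u$ on $B_{R+t}\cap B(p_i,\eta_1)$.

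Let $T^i_s$ be the one-parameter group of translations or rotations that moves $p_i$ towards $o$ along a geodesic at unit speed. On $B(p_i,4\eta_1)$ it decreases $r$ at rate at least $1/2$. So for any function $\xi$ and small fixed $s_0$,
\begin{equation}\label{Eq:window}
\diam\{s\in[0,s_0]:\ \xi\circ T^i_s\in E_i\}\le4t .
\end{equation}
Let $\zeta_i$ be smooth, equal to $1$ on $B(p_i,3\eta_1)$ and supported in $B(p_i,4\eta_1)$. For $s=(s_1,s_2)\in[0,s_0]^2$, put
\[
\Gamma_s(p,q)=\zeta_1(p)\zeta_2(q)\big[\Gamma(T^1_{-s_1}p,T^2_{-s_2}q)-\Gamma(p,q)\big]+(p\leftrightarrow q).
\]
This function is smooth and compactly supported. By ({\bf H}2), $s\mapsto\Gamma_s$ is Lipschitz into $\mathcal H\otimes\mathcal H$, and $\Gamma_0=0$. Using multiple Wiener integrals $I_n$, define
\[
L_s=\sum_{n\ge0}\frac{I_{2n}(\Gamma_s^{\otimes n})}{2^nn!}.
\]
By hypercontractivity \cite{Janson97}, the $n$th term has $L^k$ norm at most $(k-1)^n\|\Gamma_s\|^n$ for $k>2$, and differences are bounded in the same way. So for any given $k>2$ and $s_0$ small, $s\mapsto L_s$ is Lipschitz into $L^k$. By Kolmogorov's theorem, $\sup_sL_s\in L^k$.

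Computing Laplace transforms shows that, under $L_s\,d\P$, the field $X$ is centered Gaussian with covariance $\Gamma+\Gamma_s$. The restrictions of $X\circ T^i_{s_i}$ to $B(p_i,2\eta_1)$, $i=1,2$, then have the joint law that the restrictions of $X$ have under $\P$. Hence
\[
\P\{X\in E_1\cap E_2\}=\E\big[L_s\,\one\{X\circ T^i_{s_i}\in E_i,\ i=1,2\}\big].
\]
Average over $s$ and use \eqref{Eq:window}. The probability is at most $16t^2s_0^{-2}\,\E[\sup_sL_s\,\one_W]$, where $W$ is the event that $A_u$ meets both balls $B(p_i,3\eta_1)$. By \eqref{Eq:Borell}, $\P(W)^{1-1/k}$ is negligible for large $k$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}\label{Lem:remainder}
There is a negligible $\gamma_u$ such that $\tilde F(D)\ge\tilde F(B)-\gamma_u\A(D)$ for all compact $D$ with $|D|=|B|$.
\end{lemma}
\begin{proof}
We may assume $\A(D)=\A_o(D)$. Let $\tilde H$, $\tilde\Ex$ and $\pi_z$ be the objects of Section 2.1 for the law of $\tilde A$ on $\{\tilde A\neq\emptyset\}$. Below, $\gamma_u$ denotes various negligible quantities.

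Let $t=d(o,z)$ be small. On the event defining $\tilde\Ex(B(z,R))$, both $\pi_o$ and $\pi_z$ lie in $S(t)$. They are also the nearest points of $A_u$, since the clusters are far from $\tilde A$. Fix $\eta$ so small that Lemma \ref{Lem:H} applies to sets of diameter at most $4\eta$. The part of the event where $d(\pi_o,\pi_z)>\eta$ has probability at most $\gamma_ut^2$ by Lemma \ref{Lem:ties}.

On the remaining part, for every $y\in B(\pi_o,\eta)$ the set $K_y=\tilde A\cap B(y,2\eta)$ meets $B(z,R)$, while its point nearest to $o$ lies outside $B(z,R)$. Integrate over $y$, and note that $K_{go}$ has the law of $gK_o$. With $\Ex_K$ the functional $\Ex$ of Section 2.2, this part has probability at most
\[
|B_\eta|^{-1}\,\E\big[\Ex_{K_o}(B(z,R));\,K_o\ne\emptyset\big]\le Ct^2\tilde F(B_{2\eta})\le\gamma_ut^2 ,
\]
by \eqref{Eq:shift} and Lemma \ref{Lem:H}.

On the other hand, Lemma \ref{Lem:mono} gives $\tilde\Ex(B(z,R))\ge ct\,[\tilde H(R-t/4)-\tilde H(R+t/4)]$. It also gives $\tilde H\le\tilde F(B_{R/4})/|B_{R/4}|$ for $r>R/4$. Together these bounds show that
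\[
|\tilde H(r)-\tilde H(R)|\le\gamma_u\min\{|r-R|,1\}\qquad\text{for } r>R/4 .
\]
Since $\int_{\{r>R/4\}}\kappa\ge0$, identity \eqref{Eq:calib} yields
\[
\tilde F(D\cup B_{R/4})-\tilde F(B)\ge\int_{\{r>R/4\}}\kappa\,\tilde H\ge-\gamma_u\A(D).
\]

Finally, suppose that $\tilde A$ meets $B_{R/4}$ and misses $D$. Then for every $y\in B_{R/4}$, the point $\pi_y$ lies in $E=B_{3R/4}\setminus D$ and $d(y,\pi_y)\le R/2$. Integrating over $y$ and using invariance, we get
\[
\tilde F(D\cup B_{R/4})-\tilde F(D)\le|E|\,\tilde F(B_{R/2})/|B_{R/4}|\le\gamma_u\A(D). \qedhere
\]
\end{proof}

\subsection{The Isoperimetric Inequality}

The preceding lemmas combine to give the main result.

\begin{theorem}\label{Thm:main}
Let $M$ be $\R^N$ or $\S^N$, and let $B$ be a geodesic ball of radius $R\in(0,\diam M)$. Let $X$ be a centered continuous Gaussian field satisfying \eqref{Eq:cov} and either ({\bf H}1) or ({\bf H}2). There are $u_0,c>0$, depending only on the law of $X$ and on $R$, such that for all $u\ge u_0$ and all compact $D\subset M$ with $|D|=|B|$,
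\[
\P\Big\{\sup_{p\in D}X(p)\ge u\Big\}\ \ge\ \P\Big\{\sup_{p\in B}X(p)\ge u\Big\}+c\,u^{2(N-1)/\alpha}\,\Psi(u)\,\A(D).
\]
By \eqref{Eq:asym}, $\A(D)$ may be replaced by $\min_z|D\triangle B(z,R)|^2$. In particular, the two probabilities are equal only if $D$ is a ball up to a null set.
\end{theorem}
\begin{proof}
If $\diam D\le\ell$, combine \eqref{Eq:split} with Lemmas \ref{Lem:clusters} and \ref{Lem:remainder}. So suppose that $M=\R^N$ and $\diam D>\ell$. Let $n=\lceil u^{2N/\alpha+1}\rceil$.

Suppose first that $D$ contains $n$ points at mutual distances at least $1$. By the Bonferroni inequality and \eqref{Eq:Borell}, $\P\{\sup_DX\ge u\}\ge n\Psi(u)/2$ for large $u$. Pickands' approximation \cite{Piterbarg96,Cheng15} gives $\P\{\sup_BX\ge u\}\le Cu^{2N/\alpha}\Psi(u)$. As $\A(D)\le2|B|$, the claim follows.

Otherwise $D$ is covered by $n$ unit balls. Since $\ell>3n$ for large $u$, it splits into two nonempty compact sets $D_1,D_2$ at distance at least $1$. Thus $F_{\rm cl}(D)=F_{\rm cl}(D_1)+F_{\rm cl}(D_2)$. Translate $D_2$ so that the two sets lie on opposite sides of a hyperplane and share a point. Their union $D'$ has volume $|B|$, and a cluster containing the shared point meets both sets. By Lemma \ref{Lem:clusters},
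\[
F_{\rm cl}(D)\ge F_{\rm cl}(D')+F_{\rm cl}(\{o\})\ge F_{\rm cl}(B)+\Psi(u)/2 .
\]
Averaging this with the bound of Lemma \ref{Lem:clusters} for $D$ gives
\[
F_{\rm cl}(D)\ge F_{\rm cl}(B)+\Psi(u)/4+c\,u^{2(N-1)/\alpha}\Psi(u)\,\A(D).
\]
At most $n$ clusters meet $D$, and by \eqref{Eq:Borell} the probability that two do is negligible. So $F_{\rm cl}(D)$ exceeds $\P\{\sup_DX\ge u\}$ by at most a negligible amount. Likewise $\P\{\sup_BX\ge u\}-F_{\rm cl}(B)=\tilde F(B)$ is negligible. Both errors are absorbed by $\Psi(u)/4$.
\end{proof}

\begin{remark}\label{Rem:final}
We close with examples and comments on sharpness.
\begin{itemize}
\item On $\R^N$, $N\ge2$, every non-constant isotropic Gaussian field with $C^3$ paths satisfies ({\bf H}1). Indeed, a degeneracy means that $P_1(\xi)+e^{i\xi\cdot(p-q)}P_2(\xi)=0$ on a sphere $|\xi|=\text{const}>0$ in the spectrum, with $P_1,P_2$ affine. On a great circle through the direction of $p-q$, the exponential is not a ratio of trigonometric polynomials. So $P_1=P_2=0$.

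\item For $N\ge3$, condition ({\bf H}2) and \eqref{Eq:cov} hold for the covariances $e^{-|p-q|^\alpha}$, $0<\alpha<2$, and for the Mat\'ern covariances of any smoothness other than $1$. They also hold for the restrictions of such fields from $\R^{N+1}$ to $\S^N$.

\item The power of $u$ cannot be improved for smooth fields. When the Euler characteristic approximation \cite[Theorem 2.3]{Cheng15} applies to a smooth domain $D$ that is not a ball, the two probabilities differ by a constant multiple of $(\Per D-\Per B)\,u^{N-1}\Psi(u)(1+o(1))$.

\item The restriction on $u$ cannot be dropped. Let $X$ be the monochromatic wave on $\R^N$, so that $\Delta X=-X$. Its mean vanishes on all spheres of a certain radius. Hence $\P\{\sup_BX\ge0\}=1$ for large $R$. But $-\cos x_1$ lies in the support of $X$. So a box $D\subset\{|x_1|\le1\}$ with $|D|=|B|$ has $\P\{\sup_DX\ge0\}<1$.

\item Consider the test that rejects when $\sup_DX$ is large. At every significance level below $\P\{\sup_BX\ge u_0\}$, the ball has the smallest critical value among all search regions of its volume.
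\end{itemize}
\end{remark}

Since Theorem \ref{Thm:kinematic} is proved by compactness, the level $u_0$ is not explicit. We have not treated non-smooth fields in dimension two, where one would have to exclude the resonance seen in the planar counterexample. It also remains open whether balls are optimal at every level when the covariance decreases with distance.

\end{document}
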